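\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sS}{\mathsf{S}}

\title{The Confidence Game at Every Horizon:\\ A Sharp Ability Threshold between $\sqrt T$ and Linear Misreporting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An AI agent that is paid per delegated task has a reason to misstate its confidence. Arghal, Sarkar and Saeedi Bidokhti model this as the Confidence Game and prove that, with two periods and two ability levels, truthful reporting is not an equilibrium. We ask how much misreporting is unavoidable, for every horizon $T$, every finite set of abilities and every full-support prior. Let $\theta^*$ be the ability at which a user would just be willing to delegate without any report. We show that (i) every Nash equilibrium has $\Omega(\sqrt T)$ misreports in expectation, (ii) every Nash equilibrium has $\Omega(T)$ if some ability exceeds $\theta^*$, and (iii) if no ability exceeds $\theta^*$, some perfect Bayesian equilibrium has only $O(\sqrt T)$. The last result uses a payoff-irrelevant public signal, such as a rating posted by the user. The lower bounds hold with or without it. The user's welfare loss has the same orders. We also show that equilibria in which the agent only ever inflates its confidence have linear loss. Thus the two-period impossibility becomes a persistent distortion in all equilibria exactly when the agent may be able enough to be hired blindly.
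\end{abstract}

\section{Introduction}

A confidence report helps a user only if the agent is willing to make it truthfully. \citet{ASB} study this willingness in the \emph{Confidence Game}. An agent of unknown honesty and ability reports its chance of success, a myopic user decides whether to delegate, and the result is seen only after delegation. They characterize the Markov equilibria of the game with two periods and two abilities, at generic parameters and for reporting rules shared by both abilities. Their central conclusion (their Theorem~4.2) is that, under a selection rule for the last period, neither period has truthful reporting.

Now consider a team that sends an agent thousands of tasks. Knowing that the agent must sometimes lie tells the team little. The lies could be confined to the last few tasks, or they could affect a fixed share of all tasks. The two-period analysis cannot separate these cases. It relies on ability being irrelevant to the agent's incentives, which need not hold once the agent has more than one future draw.

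We therefore ask three questions. How few misreports can an equilibrium have? How does the answer depend on ability? Which kinds of misreport must the best equilibria contain?

\paragraph{Contributions and Outline}
\begin{enumerate}
\item \textbf{A Quantitative Impossibility at Every Horizon.} Misreporting and welfare loss are $\Omega(\sqrt T)$ in every Nash equilibrium, and $\Omega(T)$ if some ability exceeds a threshold $\theta^*$. We need no Markov restriction, selection rule, common reporting rule or genericity.
\item \textbf{A Matching Construction.} If no ability exceeds $\theta^*$, the game with a public signal has an equilibrium with $O(\sqrt T)$ misreports. This holds for any number of abilities and however unlikely the honest types are. In that game both rates and the threshold are therefore exact.
\item \textbf{The Role of Under-Reporting.} An equilibrium in which easy tasks are always reported as easy has linear loss, at all parameters.
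\end{enumerate}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} sets out the game. Section~\ref{sec:results} states the results and Section~\ref{sec:welfare} interprets them for the user. All proofs are in the appendices.

\section{Related work}\label{sec:related}

\noindent\textbf{Repeated communication.} The model is that of \citet{ASB}, with an arbitrary finite set of abilities. Senders who may be honest go back to \citet{Sobel} and \citet{BL}. \citet{MMR} study a rating agency that is paid only when it approves. \citet{MPS} and \citet{Pei} ask when a patient sender facing short-lived receivers obtains its persuasion payoff. We instead minimize the receiver's loss, and our sender privately knows the distribution of the state. \citet{AE} study censored feedback when receivers follow a mechanical score, without imposing equilibrium.

\medskip\noindent\textbf{Reputation bounds.} Bounding a payoff by imitation of a commitment type under noisy monitoring is due to \citet{FL}. Our proof of Theorem~\ref{thm:under} adapts the relative-entropy version of \citet{Gossner}. Imitation alone does not give our construction, because a user who predicts the reports correctly may still reject all of them and never see an outcome. We also use the $\sqrt T$ bound on the variation of a bounded martingale, familiar from \citet{AM}.

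\medskip\noindent\textbf{Rates of convergence.} Linking many decisions can make misreporting rare \citep{JS}. Square-root rates appear for quota mechanisms \citep{BK}, for allocation without money \citep{BJ}, and in repeated games with imperfect monitoring \citep{HT,SW}. Our first lower bound is a likelihood-ratio argument in the spirit of the last two papers. The positive results in this literature have a designer who commits or players who are patient. Our user must find each decision optimal given her current belief.

\section{The Confidence Game}\label{sec:model}

In each period $t=1,\dots,T$ the user has a task worth $r$. She can complete it herself at cost $e<r$, or delegate it ($d_t=1$) for a fee $c<e$. A delegated task succeeds ($z_t=1$) with probability $\rho_t\in\{\rho^-,\rho^+\}$. We call the draw $\rho^+$ \emph{easy} and $\rho^-$ \emph{hard}, and write $\lambda^\pm=1-\rho^\pm$. With $\rho^*=1-(e-c)/r$, assume $0<\rho^-<\rho^*<\rho^+<1$.

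\medskip\noindent\textbf{Types and reports.} The agent has an ability in $\{\theta_1<\dots<\theta_m\}\subset(0,1)$. Its draws are independent, and each is easy with probability equal to its ability. It sees $\rho_t$ and reports $s_t\in\{\rho^-,\rho^+\}$ (low or high) before the user decides. The honest type $\sH_j$ has ability $\theta_j$ and reports $s_t=\rho_t$. The strategic type $\sS_i$ has ability $\theta_i$ and maximizes $\E\sum_t\delta_td_t$, its revenue in units of the fee. The agent knows its type, and the prior gives all $2m$ types positive probability. The weights satisfy $\delta_t\in[\delta_0,1]$ for a fixed $\delta_0>0$. Reports, decisions and the outcomes of delegated tasks are public.

\medskip\noindent\textbf{Strategies and equilibria.} Let $\tilde\theta(s)$ be the user's probability of an easy draw after report $s$. She is myopic, so she delegates if $\tilde\theta(s)>\theta^*$ and rejects if $\tilde\theta(s)<\theta^*$, where
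\[
\theta^*=\frac{\rho^*-\rho^-}{\rho^+-\rho^-}.
\]
In a \emph{Nash equilibrium} she obeys this rule almost surely and each strategic type plays an optimal strategy. Strategies may depend on everything a player has seen. A \emph{perfect Bayesian equilibrium} (PBE) requires optimality at every history. Honest types produce every report and outcome with positive probability. Hence Bayes' rule determines beliefs, and in a Nash equilibrium the user's rule holds almost surely under any deviation by the agent.

In the game \emph{with a public signal}, an independent uniform variable is publicly observed at the start of each period. Our construction uses it only to toss one biased coin per period. A payoff-irrelevant rating posted by the user at the end of the previous period would serve equally well, since a myopic user is indifferent about it.

\medskip\noindent\textbf{Misreports and loss.} Let $\cM=\E\sum_t\one(s_t\ne\rho_t)$. Let $\cL$ be the user's expected total payoff when all types are truthful, minus her expected total payoff in the equilibrium. Let $\err_t$ indicate that she rejects an easy draw or delegates a hard one. Each error costs her $r|\rho_t-\rho^*|$, and in each period she does at least as well as by following the report. Therefore
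\begin{equation}\label{eq:loss}
r\min(\rho^+-\rho^*,\rho^*-\rho^-)\;\E\sum_t\err_t\;\le\;\cL\;\le\;r\cM\;\le\;rT.
\end{equation}
It thus suffices to bound errors from below and misreports from above. We write $\P_i,\E_i$ for the law given $\sS_i$. Positive constants $C,\gamma$ may change from line to line. They depend only on the primitives (payoffs, $\rho^\pm$, abilities, prior and $\delta_0$), and never on $T$.

\section{Equilibrium misreporting}\label{sec:results}

\subsection{How much misreporting is unavoidable}

The two results of this subsection hold with or without a public signal.

\begin{theorem}[Unavoidable misreporting]\label{thm:sqrt}
For every $T$, every Nash equilibrium and every $i$,
\[
\E_i\sum_t\delta_t\err_t\;\ge\;\frac{\theta_i(1-\theta_i)(1-\rho^+)}{16}\Big(\sum_t\delta_t^2\Big)^{1/2}.
\]
Consequently $\cL,\cM\ge\gamma\sqrt T$.
\end{theorem}

The agent can treat a fraction of order $T^{-1/2}$ of its hard draws as easy without becoming statistically conspicuous. If delegation tracked the draws too closely, this would earn order $\sqrt T$ extra fees (Appendix~\ref{app:sqrt}).

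\begin{theorem}[High ability]\label{thm:linear}
If $\theta_m>\theta^*$, then for every $T$ every Nash equilibrium has $\cL,\cM\ge\gamma T$.
\end{theorem}

Accurate delegation reveals ability at an exponential rate. Once the user is nearly sure that ability exceeds $\theta^*$, she cannot reject both reports. It takes linearly many periods to erode that certainty, and the agent can collect a fee in each of them (Appendix~\ref{app:linear}).

\subsection{Nearly honest equilibria}

\begin{theorem}[Near honesty]\label{thm:upper}
If $\theta_m\le\theta^*$, then for every $T$ the game with a public signal has a PBE with $\cL,\cM\le C\sqrt T$.
\end{theorem}

\begin{corollary}[The ability threshold]\label{cor:main}
In the game with a public signal, the infima of $\cM$ and of $\cL$, over Nash equilibria or over PBE, are
\[
\Theta(\sqrt T)\quad\text{if }\theta_m\le\theta^*,\qquad\qquad\Theta(T)\quad\text{if }\theta_m>\theta^*.
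\]
\end{corollary}

The proof of Theorem~\ref{thm:upper} is in Appendices~\ref{app:blocks} and~\ref{app:upper}. When the agent is likely enough to be strategic, there is a continuation equilibrium in which it is never hired again. We switch to it when the odds of a strategic agent pass a large constant. Until then, the strategic types must stay within total statistical distance $O(\sqrt T)$ of honest behavior.

It remains to show that little time is lost to dismissal or rejection. A strategic type can imitate an honest one, so it loses at most $O(\sqrt T)$ more time than the honest type does. But at histories with high odds, it loses many times more than the honest type. If all lost time occurred at such histories, both losses would have to be $O(\sqrt T)$.

The obstacle is that the agent might babble at moderate odds, sending high reports at the honest frequency but on the wrong tasks. We prevent this with a second dismissal rule, which makes a suspicious failure worse for the agent than a success. An induction over the odds bounds the cost of this rule. A second induction, over abilities, controls types that pose as other types.

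\subsection{The direction and timing of distortion}

Against a user who follows the report, the payoff-relevant two-period equilibria of \citet[Theorem~4.3]{ASB} only inflate. Over a long horizon, inflation alone is always costly.

\begin{theorem}[Under-reporting is necessary]\label{thm:under}
With or without a public signal, every Nash equilibrium in which easy draws are almost surely reported high has $\cL,\cM\ge\gamma T$.
\end{theorem}

For large $T$, the equilibria of Theorem~\ref{thm:upper} must therefore under-report at some histories, whatever the prior. Our last result shows that the misreports need not occur in any given early period.

\begin{proposition}[Exact honesty at the start]\label{prop:exact}
Let $\theta_m\le\theta^*$. There is $Y_0$, depending only on $\theta^*$ and the abilities, with the following property. If $\P(\sS_i)\ge Y_0\P(\sH_i)$ for all $i$, then for every $\ell$ and all large $T$ the game with a public signal has a PBE in which every type is truthful on the equilibrium path in the first $\ell$ periods.
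\end{proposition}

Both are proved in Appendix~\ref{app:rest}.

\section{Welfare Impact}\label{sec:welfare}

Under truthful reporting, the user's gains from trade are $r(\rho^+-\rho^*)\E[\theta]\,T$. By Corollary~\ref{cor:main}, the smallest share of these gains lost in equilibrium is of order $T^{-1/2}$ if $\theta_m\le\theta^*$, and is bounded away from zero otherwise. The experimental parameters of \citet{ASB} have $\theta_m=4/5$ and $\theta^*=9/14$, so they fall in the second case.

The regime depends only on the support of the prior. Any chance of an ability above $\theta^*$ makes the loss linear, although the constant may be small. This compares the user with a truthful agent of the same ability, and does not say that she prefers a less able agent. Finally, the proof of Theorem~\ref{thm:sqrt} bounds errors using only the agent's optimality. When $\theta_m\le\theta^*$, even a user who could commit to a delegation policy could therefore not improve the order of the loss in Theorem~\ref{thm:upper}.

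\section{Conclusion}

Some misreporting occurs at every horizon, and one comparison, $\theta_m$ against $\theta^*$, decides whether its share can vanish. The lower bounds apply to the original game and to any refinement of Nash equilibrium. The upper bound uses a public signal, and we do not claim that its equilibrium is Markov or satisfies the last-period selection of \citet{ASB}. Whether the rate $\sqrt T$ is attainable without the signal remains open.

\appendix

\section{Proof of Theorem~\ref{thm:sqrt}}\label{app:sqrt}

Write $\theta=\theta_i$ and $\|\delta\|=(\sum_t\delta_t^2)^{1/2}$. Consider the following deviation by $\sS_i$. It labels every easy draw easy, and labels a hard draw in period $t$ easy with probability $p_t$. It then runs its equilibrium strategy on the labels. Let $Q$ be the resulting law of the labels and the public history. Let $P$ be that law when $p_t\equiv0$, which is equilibrium play.

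Given the labels, reports and decisions are generated in the same way under both laws. The density process $L_t$ of $Q$ with respect to $P$ therefore has one-period factors
\begin{equation}\label{eq:factors}
1-p_t,\qquad 1+\frac{1-\theta}{\theta}p_t,\qquad 1+\frac{(1-\theta)\rho^-}{\theta\rho^+}p_t,\qquad 1+\frac{(1-\theta)\lambda^-}{\theta\lambda^+}p_t.
\end{equation}
These apply after a hard label, and after an easy label followed by rejection, success and failure, respectively. Each is within $p_t/(\theta\lambda^+)$ of $1$.

The agent can compute $L_{t-1}$. Let it use $p_t=\theta\lambda^+\delta_t/(2\|\delta\|)$ if $L_{t-1}\le2$, and $p_t=0$ otherwise. Then $L$ is frozen once it exceeds $2$, so $0\le L_T\le3$. The factors have conditional mean one under $P$, so
\[
\E_QL_T=\E_PL_T^2\le\prod_t\Big(1+\frac{\delta_t^2}{4\|\delta\|^2}\Big)\le \exp(1/4)<\tfrac32 .
\]
By Markov's inequality, with $Q$-probability at least $1/4$ the deviation is never switched off.

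Let $X=\sum_t\delta_td_t$ and $N=\sum_t\delta_t\one(\text{label $t$ is easy})$. Then
\[
\E_QN-\E_PN=(1-\theta)\E_Q\sum_t\delta_tp_t\ge\frac{\theta(1-\theta)\lambda^+\|\delta\|}{8},
\]
while
\[
|\E_Q(X-N)-\E_P(X-N)|=|\E_P[(L_T-1)(X-N)]|\le2\,\E_i\sum_t\delta_t\err_t .
\]
Optimality gives $\E_QX\le\E_PX$, which proves the stated inequality. The consequence follows from \eqref{eq:loss}. \qed

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

Theorem~\ref{thm:sqrt} covers bounded $T$, so let $T$ be large. Let $\mu$ be the user's current probability that ability is below $\theta_m$. Put $\eta=(\theta_m-\theta^*)/2$ and $\Lambda=2/(\eta\min(\rho^-,\lambda^+))$.

\medskip\noindent\textbf{Claim 1:} If $\mu\le\eta\Lambda^{-\ell}$, the agent can secure delegation in each of the next $\ell$ periods.

If $\mu\le\eta$, the probability of an easy draw is at least $\theta^*+\eta$, so $\sum_s\P(s)(\tilde\theta(s)-\theta^*)\ge\eta$. Some report therefore has $\tilde\theta(s)>\theta^*$ and $\P(s)\ge\eta/2$. This report is delegated. Each outcome after it has probability at least $\min(\rho^-,\lambda^+)$, so the next value of $\mu$ is at most $\Lambda\mu$. The claim follows by induction.

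\medskip\noindent\textbf{Claim 2:} There are $\alpha\in(0,\frac12]$ and $\gamma_0>0$ such that, with $\ell=\lfloor\alpha T\rfloor$ and $t_0=T-\ell$, either $\E_m\sum_t\err_t\ge\gamma_0T$, or $\mu\le\eta\Lambda^{-\ell}$ after period $t_0$ with $\P_m$-probability at least $1/2$.

If $m=1$ then $\mu=0$, so let $m\ge2$. Consider the public statistic $\xi=\sum_{t\le t_0}d_t(z_t-\rho^-)/(\rho^+-\rho^-)$. Given any type of ability $\theta$, it equals $\theta t_0$, minus the number of rejected easy draws, plus a martingale with bounded increments. Let $F=\{\xi\ge t_0(\theta_{m-1}+\theta_m)/2\}$. Azuma's inequality gives $\P(F,\ \theta<\theta_m)\le \exp(-\gamma T)$, with $\gamma$ independent of $\alpha$. Hence
\[
\P(F,\ \mu>\eta\Lambda^{-\ell})\le\eta^{-1}\Lambda^\ell\,\E[\mu\one_F]\le\eta^{-1}\Lambda^\ell \exp(-\gamma T).
\]
For small $\alpha$ this tends to zero, and so does the $\P_m$-probability of the same event. If $\E_m\sum_t\err_t<\gamma_0T$ with $\gamma_0$ small, the inequalities of Markov and Azuma give $\P_m(F)\ge3/4$. This proves the claim.

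\medskip
On the event $\mu\le\eta\Lambda^{-\ell}$, type $\sS_m$ can collect all the remaining fees, so in equilibrium it does so almost surely. Every remaining hard draw is then an error. In the second case of Claim~2 we thus have $\E_m\sum_t\err_t\ge(1-\theta_m)\ell/2$. In both cases \eqref{eq:loss} completes the proof. \qed

\section{Building blocks for the construction}\label{app:blocks}

In this appendix and the next, $\theta_m\le\theta^*$. Reporting rules depend only on the type, the public history and the current draw. At a given history, let $f_i$ be the probability that $\sS_i$ reports high, and $k_i$ the probability that it has a hard draw and reports high. For $\sH_j$ the corresponding pair is $(\theta_j,0)$.

Our user will never delegate a low report. Ignoring public signals, a history $\omega$ then has four successors: a rejected low report, a rejected high report, a success $\omega1$ and a failure $\omega0$. Give $\sH_j$ and $\sS_i$ the \emph{masses} $a_j(\omega)>0$ and $b_i(\omega)\ge0$. They start at the prior probabilities, and at the four successors they are multiplied by
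\begin{equation}\label{eq:update}
1-f,\qquad f,\qquad\rho^+\Big[f-\Big(1-\frac{\rho^-}{\rho^+}\Big)k\Big],\qquad\lambda^+\Big[f+\Big(\frac{\lambda^-}{\lambda^+}-1\Big)k\Big],
\end{equation}
where $(f,k)$ is the type's pair. The user's belief is proportional to the masses. Write $a=\sum_ja_j$, $b=\sum_ib_i$ and $\pi_i=b_i/(a+b)$. Call a history \emph{regular} if each past decision had positive probability under the user's strategy.

\begin{lemma}[Low reports can be ignored]\label{lem:repair}
Suppose that at every regular history the user rejects low reports, her decision after a high report is optimal, and all strategic types play optimally. Then there is a PBE with the same law of the public history under every type. It has the same reporting rules at every regular history where a high report is delegated with positive probability.
\end{lemma}
\begin{proof}
The two posteriors $\tilde\theta(\rho^\pm)$ average to at most $\theta_m\le\theta^*$. If a high report is delegated with positive probability, then $\tilde\theta(\rho^+)\ge\theta^*$. Hence $\tilde\theta(\rho^-)\le\theta^*$, and rejecting the low report is optimal.

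Suppose instead that both reports are rejected and $\tilde\theta(\rho^-)>\theta^*$. Keep each $f_i$ fixed and move each $k_i$ linearly toward $(1-\theta_i)f_i$. At the endpoint, strategic reports are independent of the draw, so $\tilde\theta(\rho^-)\le\theta^*$. Stop where $\tilde\theta(\rho^-)=\theta^*$. There $\tilde\theta(\rho^+)\le\theta^*$ as well. The masses at regular histories are unchanged. The new rule is optimal, because the payoff from a rejected report does not depend on the draw.

After a decision of probability zero, play any PBE of the remaining finite game. This affects neither the agent's earlier incentives nor those of the myopic user.
\end{proof}

Define
\[
\beta_{il}=\frac{\min(\theta_l,1-\theta_i)}{(1-\theta^*)\theta_l}-1,\qquad\chi(\omega)=\sum_l\frac{a_l(\omega)}{\sum_i\beta_{il}b_i(\omega)},
\]
with $\chi=\infty$ if $b=0$. Since $\theta_i\le\theta^*$ and $\theta_l<1$, we have $0<\beta_{il}\le\Psi^*:=\theta^*/(1-\theta^*)$. Thus $1/\chi$ is continuous in the masses. With $Y_0=1/\min_{i,l}\beta_{il}$,
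\begin{equation}\label{eq:cover}
b/a\ge Y_0\ \Longrightarrow\ \chi\le1\ \Longrightarrow\ b/a\ge1/\Psi^*.
\end{equation}

\begin{lemma}[Dismissal]\label{lem:silent}
If $\chi(\omega)\le1$, there are reporting rules from $\omega$ onward under which $\tilde\theta(\rho^+)\le\theta^*$ for as long as the user rejects every report.
\end{lemma}
\begin{proof}
Each strategic type privately selects an index $l$, once, with probability $w_l=a_l/(\chi\sum_i\beta_{il}b_i)$. Type $\sS_i$ then plays $f_i=\theta_l$ and $k_i=\min(\theta_l,1-\theta_i)$ in every period. This is feasible because $0\le f_i-k_i\le\theta_i$.

Group $\sH_l$ with the agents that selected $l$. All members of a group have the same law of reports, so its composition never changes. At $\omega$, its mass of high reports is $\theta_l(a_l+w_lb)$. Its mass of hard draws reported high is
\[
w_l\sum_ib_ik_i=(1-\theta^*)\theta_lw_l\sum_i(1+\beta_{il})b_i\ge(1-\theta^*)\theta_l(w_lb+a_l).
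\]
So in each group, and hence overall, a fraction at most $\theta^*$ of high reports are easy. Averaging over $l$, given the type and the public history, yields rules of the required form with the same law.
\end{proof}

The next lemma concerns histories where the user is skeptical although high reports arrive at about the honest frequency. There a failure makes dismissal possible, and a success improves the agent's reputation by a fixed factor.

\begin{lemma}[Suspicious failures]\label{lem:stall}
There are $\varepsilon\in(0,1)$ and $K>1$, depending only on the primitives, with the following property. Fix $j$ and put $y=b/a_j$. Suppose that at $\omega$ we have $a-a_j\le\varepsilon a_j$ and $\tilde\theta(\rho^+)\le\theta^*$, and that $|f_i-\theta_j|\le\varepsilon$ whenever $\pi_i\ge\varepsilon$. Then
\[
\chi(\omega0)<1,\qquad K^2y(\omega1)\le y(\omega)<y(\omega0),
\]
and some $i$ has $\pi_i(\omega)>\varepsilon$, $\pi_i(\omega0)>\varepsilon$ and $k_i>\varepsilon$.
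\end{lemma}
\begin{proof}
Normalize $a+b=1$ at $\omega$. Constants in $O(\varepsilon)$ depend only on the primitives, and $\varepsilon$ is taken small. For every $i$ we have $b_if_i=b_i\theta_j+O(\varepsilon)$. A high report therefore has probability $\theta_j+O(\varepsilon)$, and $\tilde\theta(\rho^+)\le\theta^*$ gives
\begin{equation}\label{eq:bluff}
\sum_ib_ik_i\ge(1-\theta^*)\theta_j-O(\varepsilon).
\end{equation}
So some $i_0$ has $b_{i_0}k_{i_0}\ge\gamma_1:=(1-\theta^*)\theta_1/(2m)$. Then $\pi_{i_0}(\omega),k_{i_0}\ge\gamma_1$ and $\pi_{i_0}(\omega0)\ge\gamma_1\lambda^-$, which proves the last assertion.

Next, $k_i\le\min(f_i,1-\theta_i)$ gives $b_ik_i\le(1-\theta^*)\theta_j(1+\beta_{ij})b_i+O(\varepsilon)$. Summing and using \eqref{eq:bluff},
\begin{equation}\label{eq:almost}
a\le\sum_i\beta_{ij}b_i+O(\varepsilon).
\end{equation}
Divide the masses at $\omega1$ by $\theta_j\rho^+$ and those at $\omega0$ by $\theta_j\lambda^+$. Then $\sH_j$ keeps mass $a_j$, and the other honest types have mass $O(\varepsilon)$. By \eqref{eq:update}, the rescaled strategic masses satisfy
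\[
b_i^1\le b_i-\gamma_2\one(i=i_0)+O(\varepsilon),\qquad b_i^0\ge b_i+\gamma_2\one(i=i_0)-O(\varepsilon),
\]
where $\gamma_2=\gamma_1\min(1-\rho^-/\rho^+,\lambda^-/\lambda^+-1)$. Hence $\sum_ib_i^0>b$ and $\sum_ib_i^1\le b-\gamma_2/2\le(1-\gamma_2/2)b$. Set $K^{-2}=1-\gamma_2/2$.

By \eqref{eq:almost}, $\sum_i\beta_{ij}b_i^0\ge a+\gamma_3$, where $\gamma_3=\gamma_2/(2Y_0)$. The $j$th term of $\chi(\omega0)$ is thus at most $1/(1+\gamma_3)$. The other terms are $O(\varepsilon)$, since their denominators are at least $\gamma_1/Y_0$. So $\chi(\omega0)<1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We may assume $T\ge3$. Let $n=\lceil\sqrt T\,\rceil$ and $\zeta\in(0,1)$. Let $Y>\max(1,Y_0)$ be a constant, to be chosen in Appendix~\ref{app:abilities}. Until that choice is made, constants $C$ do not depend on $Y$. No constant depends on $\zeta$.

\subsection{An auxiliary game}

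On reaching a history $\omega$ of length $|\omega|<T$, the agent is dismissed with probability $q(\omega)$ and earns nothing further. Otherwise $\omega$ is \emph{played}: the agent reports, and the user delegates a high report with probability $d(\omega)$ and rejects a low one. Let $V_i(\omega)$ be the payoff of $\sS_i$ from $\omega$ onward, before the dismissal lottery. It is zero if $|\omega|=T$.

At a history $\omega0$ that ends in a failure, put
\[
g_i(\omega0)=\min\Big\{\frac1{\chi(\omega0)}-1,\ \ \frac ba(\omega0)-K^2\frac ba(\omega1),\ \ \pi_i(\omega0)-\varepsilon,\ \ V_i(\omega0)-V_i(\omega1)+1\Big\},
\]
and $g=\max\{b/a-Y,g_1,\dots,g_m\}$. At other histories put $g=b/a-Y$. We require, at every history of length less than $T$:
\begin{enumerate}
\item[(F1)] For each $i$ and each draw, the reporting rule maximizes the current fee plus the expected next value of $V_i$, given that the history is played.
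\item[(F2)] $d$ maximizes $d\cdot(\tilde\theta(\rho^+)-\theta^*)$ over $[\zeta,1]$.
\item[(F3)] $q=0$ if $|\omega|<n$. Otherwise $q$ maximizes $q\cdot g(\omega)$ over $[0,1]$, taking $g(\omega)$ as given.
\end{enumerate}
There are finitely many coordinates. Each maximizes over an interval a linear function whose coefficient is continuous in the whole profile. By Kakutani's theorem, a profile satisfying (F1)--(F3) exists. Fix one. By \eqref{eq:cover} and (F3),
\begin{equation}\label{eq:rules}
q>0\ \Longrightarrow\ \chi\le1,\qquad\qquad q<1\text{ and }|\omega|\ge n\ \Longrightarrow\ b/a\le Y.
\end{equation}

Let $\delta(\omega)$ be the weight of the period that starts at $\omega$, and $D(\omega)$ the total weight of that period and all later ones. Define the \emph{idle cost}
\[
\varphi(\omega)=qD+(1-q)\delta(1-d).
\]
Let $R_i(\omega)$ and $R^{\sH}_j(\omega)$ be the expected sum of $\varphi$ over the histories reached from $\omega$, including $\omega$, under $\sS_i$ and $\sH_j$ respectively. By backward induction, each of these satisfies
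\begin{equation}\label{eq:open}
D(\omega)-R(\omega)=\E\sum_{\text{played}}\delta\,d .
\end{equation}

\subsection{Comparison with one honest type}

Fix $j$. Write $R^{\sH}=R_j^{\sH}$, and let $\E^\omega$ denote expectation under $\sH_j$ from $\omega$. Put
\[
y_i=\frac{b_i}{a_j},\qquad y=\sum_iy_i,\qquad u=\frac{a-a_j}{a_j},\qquad v=\sum_{i<j}y_i .
\]
These are multiples of likelihood ratios, or sums of them. Frozen at dismissal, they are nonnegative martingales under $\sH_j$. Note that $y_i\ge\pi_i$. For any function $\psi$ of histories, summed over those reached from $\omega$,
\begin{equation}\label{eq:change}
y_i(\omega)\,\E_i\Big[\sum\psi\ \Big|\ \omega\Big]=\E^\omega\sum y_i\psi .
\end{equation}
Let $\Delta_i(\omega)$ be the $\ell^1$ distance between the laws of the successor of a played history $\omega$ under $\sS_i$ and under $\sH_j$. Testing these laws against $\one(s_t=\rho^+)$ and against $d_t(\rho^+-z_t)$ gives
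\begin{equation}\label{eq:tests}
|f_i-\theta_j|\le\Delta_i,\qquad(\rho^+-\rho^-)\,d\,k_i\le\Delta_i .
\end{equation}
Finally, let $\tau_{ij}=\theta_j$ if $i\ge j$, and $\tau_{ij}=0$ if $i<j$.

\begin{lemma}[Fees]\label{lem:fees}
There is $A\ge1$, depending only on $Y$ and the primitives, such that with $Z=A(\sqrt T+Tu)$:
\begin{enumerate}
\item[(a)] $\E^\omega\sum_{\mathrm{played}}\sum_iy_i\Delta_i\le Z(\omega)$ if $|\omega|\ge n$;
\item[(b)] $y_iV_i\le y_i\tau_{ij}(D-R_i)+Z$ for all $i$, at every history of length at least $n$;
\item[(c)] $V_i\ge\theta_j(D-R^{\sH})$ for $i\ge j$, at every history.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) At a played history, $y_i\Delta_i$ is the expected absolute increment of $y_i$, and $y_i\le Y(1+u)$ by \eqref{eq:rules}. Let $\nu$ be the first history with $u>1$. At played histories before $\nu$ we have $y_i\le2Y$, and at their successors $y_i\le CY$ by \eqref{eq:update}. The squared increments up to $\nu$ therefore have expected sum at most $(CY)^2$. By Cauchy--Schwarz, the absolute increments have expected sum at most $CY\sqrt T$.

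From $\nu$ on, each term is at most $2Y(1+u)$. By optional stopping, its expectation on the event that $\nu$ has occurred is at most $4Yu(\omega)$. Summing over periods and over $i$ gives the bound $CY(\sqrt T+Tu(\omega))$.

(b) The expected fee at a played history is $\delta df_i$. For $i\ge j$, \eqref{eq:tests} gives $df_i\le d\theta_j+\Delta_i$. For $i<j$, the bound $f_i\le\theta_i+k_i$ and \eqref{eq:tests} give $d(\theta_j-\theta_i)\le C\Delta_i$, so $df_i\le C\Delta_i$. Sum these bounds, apply \eqref{eq:open}, \eqref{eq:change} and the bound just proved, and take $A=CY$ with $C$ large.

(c) Type $\sS_i$ can report easy draws high with probability $\theta_j/\theta_i$, and hard draws low. Low reports are never delegated, so this reproduces the public law of $\sH_j$. By \eqref{eq:open} it earns $\theta_j(D-R^{\sH})$. By (F1) and backward induction, $V_i$ is at least this large.
\end{proof}

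Put $U=Z+Tv$. This is a martingale under $\sH_j$, and $U\ge1$. By \eqref{eq:update},
\begin{equation}\label{eq:U}
U(\omega1)\le U(\omega0),\qquad U(\omega1)\le U(\omega)/\theta_1 .
\end{equation}

\begin{lemma}[Induction over the odds]\label{lem:levels}
For every $L>0$ there is $B(L)$, depending only on $L$ and the primitives, such that if $Y>KL$ then $R^{\sH}(\omega)\le B(L)U(\omega)$ at every $\omega$ with $|\omega|\ge n$ and $y(\omega)\le L$.
\end{lemma}
\begin{proof}
Fix such an $\omega$. We split $R^{\sH}(\omega)=\E^\omega\sum\varphi$ according to the history $h$ at which the cost is incurred.

\medskip\noindent\textbf{Case 1: $y(h)>KL$.} By \eqref{eq:change}, these histories contribute at most $(KL)^{-1}\sum_iy_i(\omega)R_i(\omega)$. For $i\ge j$, Lemma~\ref{lem:fees}(b,c) gives $y_iR_i\le y_iR^{\sH}+Z/\theta_1$. The terms with $i<j$ sum to at most $Tv$. The contribution is therefore at most
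\[
\frac{R^{\sH}(\omega)}{K}+\frac{m}{\theta_1KL}\,U(\omega).
\]

Every history with $\varphi>0$ has $y\ge b/a\ge\theta_1/\Psi^*$. Indeed, if $q>0$ this follows from \eqref{eq:rules} and \eqref{eq:cover}. If $d<1$, then $\tilde\theta(\rho^+)\le\theta^*$, which forces $a\theta_1\le\Psi^*b$. So when $KL<\theta_1/\Psi^*$ only Case~1 occurs, and the lemma follows because $K>1$.

We may now assume the lemma for $L/K$, with constant $B_0=B(L/K)$. In the remaining cases $y(h)\le KL$. Put $B_1=1/\varepsilon+1+B_0/\theta_1$, and call $h$ \emph{short} if $D(h)\le B_1U(h)$.

\medskip\noindent\textbf{Case 2: $h$ is short.} The expected cost from the first short history onward is at most the value of $D$ there. By optional stopping, the contribution is at most $B_1U(\omega)$.

A history that is not short has $U<\varepsilon T$. Hence it has $u<\varepsilon$, and $\pi_i\le v<\varepsilon$ for all $i<j$. It also has $D>1$, so it does not start the last period.

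\medskip\noindent\textbf{Case 3: $h$ is not short and $q(h)>0$.} Here $b/a\le KL<Y$. So $h$ ends in a failure and $g_i(h)\ge0$ for some $i$. Call $h$ \emph{$i$-marked}. Then $\pi_i(h)\ge\varepsilon$, so $i\ge j$ and $y_i(h)\ge\varepsilon$.

Let $h'$ be $h$ with its last failure replaced by a success. The honest masses at $h$ and $h'$ are proportional, so $g_i(h)\ge0$ gives $y(h')\le y(h)/K^2\le L/K$. By Lemma~\ref{lem:fees}(b,c), the induction hypothesis and \eqref{eq:U},
\[
\theta_j\big(D(h)-R_i(h)\big)+\frac{Z(h)}{\varepsilon}\ \ge\ V_i(h)\ \ge\ V_i(h')-1\ \ge\ \theta_j\big(D(h)-B_0U(h)\big)-1 .
\]
Thus $R_i(h)\le B_2U(h)$, where $B_2=B_0+2/(\varepsilon\theta_1)$. Let $\nu$ be the first $i$-marked history. Applying \eqref{eq:change} from $\nu$, and then optional stopping,
\[
\E^\omega\sum_{i\text{-marked}}\varphi\le\frac1\varepsilon\,\E^\omega\sum_{i\text{-marked}}y_i\varphi\le\frac1\varepsilon\,\E^\omega\big[y_i(\nu)R_i(\nu);\ \nu\text{ occurs}\big]\le\frac{KLB_2}{\varepsilon}\,U(\omega).
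\]
There are at most $m$ values of $i$.

\medskip\noindent\textbf{Case 4: $h$ is not short, $q(h)=0$ and $d(h)<1$.} We claim that some $i$ has $\pi_i\ge\varepsilon$ and $|f_i-\theta_j|>\varepsilon$. Suppose not. Then Lemma~\ref{lem:stall} applies at $h$. The type $i$ that it provides has $\pi_i>\varepsilon$, so $i\ge j$. It has $k_i>\varepsilon$, so $f_i-k_i<\theta_j\le\theta_i$. This type therefore sometimes reports a hard draw high, and sometimes reports an easy draw low.

The payoff from a low report does not depend on the draw. So by (F1), a high report is worth at least as much to this type on a hard draw as on an easy one. Since $d\ge\zeta>0$, this means $V_i(h0)\ge V_i(h1)$. Together with Lemma~\ref{lem:stall}, this gives $g_i(h0)>0$. Hence $q(h0)=1$, and $V_i(h1)=V_i(h0)=0$.

Now $y(h1)\le L/K$. Lemma~\ref{lem:fees}(c), the induction hypothesis and \eqref{eq:U} give
\[
D(h)\le1+D(h1)\le1+R^{\sH}(h1)\le1+B_0U(h)/\theta_1 .
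\]
So $h$ is short, a contradiction. This proves the claim.

By the claim and \eqref{eq:tests}, $\varphi(h)\le1\le\varepsilon^{-2}\sum_iy_i\Delta_i$ at $h$. By Lemma~\ref{lem:fees}(a), the contribution is at most $U(\omega)/\varepsilon^2$.

\medskip
Adding the four cases gives $R^{\sH}(\omega)\le R^{\sH}(\omega)/K+B_3U(\omega)$, where $B_3$ depends only on $L$ and the primitives. Take $B(L)=B_3K/(K-1)$.
\end{proof}

\subsection{Induction over abilities}\label{app:abilities}

Let $\varnothing$ be the initial history, and put $x_j=R^{\sH}_j(\varnothing)$ and $D=D(\varnothing)$. Write $Z_j,U_j$ for the quantities defined above with reference type $\sH_j$. No dismissal occurs before the history $\omega_n$ of length $n$ is reached. Let $\hat\jmath$ index the ability nearest to the frequency of high reports in $\omega_n$, with ties broken arbitrarily, and let $\cA_j=\{\hat\jmath=j\}$. By Hoeffding's inequality, $\P_{\sH_l}(\cA_l^c)\le C/T$ for every $l$. Changing measure, we obtain
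\begin{equation}\label{eq:start}
\E_{\sH_j}[Z_j(\omega_n);\cA_j]\le CA\sqrt T,\qquad\E_{\sH_j}[U_j(\omega_n);\cA_j]\le CA\sqrt T+CT\sum_{i<j}\P_i(\cA_i^c).
\end{equation}

\noindent\textbf{Claim 1:} $R_i(\varnothing)+T\,\P_i(\cA_i^c)\le Cx_i+CA\sqrt T$ for every $i$.

Let $J=\sum_{\text{played}}\delta d\le D$, summed over the whole game. The first $n$ periods pay at most $n$. On each $\cA_j$, apply Lemma~\ref{lem:fees}(b) at $\omega_n$ with reference type $\sH_j$, and bound the error terms by \eqref{eq:change} and \eqref{eq:start}. With Lemma~\ref{lem:fees}(c) for $j=i$, this gives
\[
\theta_i(D-x_i)\le V_i(\varnothing)\le\E_i[\tau_{i\hat\jmath}J]+CA\sqrt T .
\]
The variable $\theta_iD-\tau_{i\hat\jmath}J$ thus has mean at most $x_i+CA\sqrt T$. It is always at least $\theta_i(D-J)\ge0$, whose mean is $\theta_iR_i(\varnothing)$. Outside $\cA_i$ we have $\tau_{i\hat\jmath}\le\theta_i-\gamma$, so there it is at least $\gamma\delta_0T$. The claim follows.

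\medskip\noindent\textbf{Claim 2:} For a suitable constant $Y$, $\sum_jx_j\le C\sqrt T$.

Take levels $L_1,\dots,L_m$ with $Y>K\max_jL_j$, and split the cost $x_j$ as follows. The first $n$ periods and the event $\cA_j^c$ contribute at most $n+C$. Histories with $b/a_j>L_j$ contribute at most $(C/L_j)\sum_iR_i(\varnothing)$, by \eqref{eq:change}. The rest is incurred on $\cA_j$, from the first history of length at least $n$ with $b/a_j\le L_j$. By Lemma~\ref{lem:levels} and optional stopping, it is at most $B(L_j)\E_{\sH_j}[U_j(\omega_n);\cA_j]$. Using \eqref{eq:start} and Claim~1,
\begin{equation}\label{eq:system}
x_j\le\frac{C_0}{L_j}\sum_ix_i+C_0B(L_j)\sum_{i<j}x_i+C'\sqrt T .
\end{equation}
Here $C_0$ and the function $B$ do not depend on $Y$ or on the choice of levels. Only $C'$ does.

The large coefficients in \eqref{eq:system} multiply only lower abilities, so we choose the levels from the top down. Set
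\[
\eta_m=\frac1{2m},\qquad L_j=\frac{2C_0}{\eta_j},\qquad\eta_{j-1}=\frac{\eta_j}{1+2mC_0B(L_j)},
\]
and then fix $Y>\max(1,Y_0,K\max_jL_j)$. From now on constants may depend on these choices. We have $C_0/L_j=\eta_j/2$ and $C_0B(L_j)\sum_{i<j}\eta_i\le\eta_j/2$. Induction on $j$ in \eqref{eq:system} gives $x_j\le\eta_j\sum_ix_i+C\sqrt T$. Since $\sum_j\eta_j\le1/2$, the claim follows.

\subsection{The equilibrium}

At a played history, $\sS_i$ misreports with probability $l_i=2k_i+\theta_i-f_i$. Define
\[
M_i=T-\E_i\sum_{\text{played}}d\,(1-l_i).
\]
By \eqref{eq:open}, $T-\E_i\sum_{\text{played}}d\le R_i(\varnothing)/\delta_0$. By \eqref{eq:tests} with $j=i$, we have $d\,l_i\le C\Delta_i$. Lemma~\ref{lem:fees}(a), \eqref{eq:change} and \eqref{eq:start} then give
\[
\E_i\sum_{\text{played}}d\,l_i\le n+T\,\P_i(\cA_i^c)+C\sqrt T .
\]
By Claims~1 and~2, $M_i\le C\sqrt T$, uniformly in $\zeta$.

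Let $\zeta\to0$ along a sequence on which the profiles converge. By continuity, the limit satisfies (F1), condition (F2) over $[0,1]$, and $M_i\le C\sqrt T$. It also has $\chi\le1$ wherever $q>0$.

In the actual game, follow the limit profile and use the public signal to dismiss the agent with probability $q(\omega)$. After dismissal the user rejects every report, and the agent follows Lemma~\ref{lem:silent}. This is optimal for the agent, which earns nothing whatever it does. Before dismissal the agent plays optimally by (F1) and backward induction. Lemma~\ref{lem:repair} now yields a PBE.

In this PBE, $\sS_i$ makes at most $M_i$ misreports in expectation. Indeed, $M_i$ counts in full every period after dismissal and every played period with $d=0$. In the other periods the rule is unchanged, and $l_i\le1-d(1-l_i)$. So $\cM\le C\sqrt T$, and \eqref{eq:loss} bounds $\cL$. \qed

\section{Proofs of Theorem~\ref{thm:under} and Proposition~\ref{prop:exact}}\label{app:rest}

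\begin{proof}[Proof of Theorem~\ref{thm:under}]
Call a period \emph{bad} if the user does not delegate a high report for sure. Every easy draw is reported high, and an easy draw has probability at least $\theta_1$. In a bad period $\tilde\theta(\rho^+)\le\theta^*$, so she predicts a high report with probability at least $\theta_1/\theta^*$.

Let $\eta=\theta_1(1/\theta^*-1)/2$ and $0<p<\min(\eta,1)$. Let $\sS_1$ deviate by reporting easy draws high, and hard draws high with probability $p$. Let $Q$ be the resulting law of the public history, and $P$ its equilibrium law under the prior. The one-period densities of $Q$ with respect to $\P_{\sH_1}$ are those in \eqref{eq:factors}. Since $P\ge\P(\sH_1)\P_{\sH_1}$, the relative entropy satisfies
\[
\mathrm{KL}(Q\,\|\,P)\le\log\frac1{\P(\sH_1)}+\frac{p^2T}{(\theta_1\lambda^+)^2}.
\]
In a bad period, the probabilities of a high report under $P$ and $Q$ differ by at least $\eta$. By the chain rule and Pinsker's inequality, the expected number of bad periods under $Q$ is at most $\mathrm{KL}(Q\|P)/(2\eta^2)$. The deviation therefore earns at least
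\[
\big(\theta_1+(1-\theta_1)p\big)\sum_t\delta_t-C(1+p^2T).
\]
The equilibrium payoff of $\sS_1$ is at most $\theta_1\sum_t\delta_t+\E_1\sum_t\err_t$. Taking $p$ to be a small constant gives $\E_1\sum_t\err_t\ge\gamma T-C$. Theorem~\ref{thm:sqrt} covers bounded $T$, and \eqref{eq:loss} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Take $Y_0$ from \eqref{eq:cover}. In the first $\ell$ periods let all types be truthful and let the user follow the report, which is optimal for her. After a deviation by the user, play any PBE. Each ratio $b_i/a_i$ stays constant, so $\chi\le1$ after period $\ell$.

Assign period $t\le\ell$ a penalty $\psi_t$, equal to $0$ after a success, $1$ after a failure and $(\lambda^++\lambda^-)/2$ after a low report. After period $\ell$, dismiss the agent with probability $q=\Gamma T^{-1/2}\sum_t\psi_t$, using Lemmas~\ref{lem:repair} and~\ref{lem:silent}. Otherwise play the PBE of Theorem~\ref{thm:upper} from the current belief.

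Only finitely many beliefs can arise, and all have full support. By \eqref{eq:loss}, the continuation payoff of $\sS_i$ is $(1-q)\theta_i\sum_{t>\ell}\delta_t+O(\sqrt T)$, where the implied constant does not depend on $\Gamma$. A single misreport, followed by truthful play, raises the expected total penalty by $(\lambda^--\lambda^+)/2$ and gains at most one current fee. It therefore loses at least $\gamma\Gamma\sqrt T-O(\sqrt T)$. This is positive for a large constant $\Gamma$, and $q\le1$ for large $T$.
\end{proof}

\end{document}
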